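# Density Estimation in Rényi Divergence via Leverage Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

A density estimate that is later used as a denominator must rarely be much too small. The χ² divergence and the Rényi divergences of order $\alpha>1$ measure this requirement. Optimal χ² rates are known on finite alphabets, but for mixtures of arbitrary known densities the optimal guarantees stop at the Kullback–Leibler divergence. We show that every $D$-dimensional linear family of densities can be estimated with expected risk $O(D/n)$ in all Rényi divergences of finite order, by a single explicit estimator. Nothing is assumed about supports or density ratios. For $\alpha\ge2$, the optimal risk at confidence $1-\delta$ is of order $(D+D^{1-1/\alpha}\log(1/\delta))/n$. The estimator alternates weighted least squares with a Lewis-weight floor, which takes over the role of Laplace's pseudo-count. When the density is one of $M$ known candidates, the optimal rate is $M^{1-1/\alpha}\log(1/\delta)/n$ for every $\alpha>1$, and no estimator with values in their convex hull attains it. We also obtain the optimal exponents for sparse mixtures and the exact χ² rate for Sobolev densities that may vanish.

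**Keywords:** density estimation, Rényi divergence, χ² divergence, aggregation, Lewis weights, minimax rates

## 1 Introduction

An engineer who sizes a sea wall from a fitted model of flood heights loses little by overrating a rare flood, and a great deal by underrating it. Many learning procedures share this asymmetry. If $\hat p$ estimates a density $p$, then importance weighting (Cortes et al., 2010), testing by learning (Acharya et al., 2015) and the coverage of a generative model (Chen et al., 2025) all depend on the upper tail of $p/\hat p$. The Kullback–Leibler (KL) divergence controls only the logarithm of this ratio. Its moments are measured by the Rényi divergences of order $\alpha>1$, and order two is equivalent to χ².

For a die with $D$ faces, adding one to every count gives χ² risk of order $D/n$ from $n$ observations (Kamath et al., 2015). A mixture of $D$ known densities has as many parameters as the die, but it offers no counts to correct. Its components may overlap, nearly coincide, or have unbounded ratios. Even in KL, the optimal guarantees in this generality were found only recently (Compton et al., 2026). This leaves the question of whether an arbitrary mixture is as easy as a die when the loss is χ² or stronger. To our knowledge, the optimal rate was not known for any $\alpha>1$.

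The key is to read the pseudo-count geometrically. Raising every probability to at least $1/n$ limits the *leverage* of a single observation in a weighted least-squares fit, and it costs total mass $D/n$. Leverage makes sense in any linear space of functions, and we show that it can always be limited at the same cost. The resulting floor is placed wherever the current estimate is too small to be trusted. Alternating this floor with least squares on batches of doubling size gives an estimator whose error contracts in every order at once.

**Contributions:**
**(i)** We give an explicit estimator with expected Rényi risk $O(D/n)$, simultaneously in all finite orders, over every $D$-dimensional linear family (Algorithm 1 and Theorem 4.1).
**(ii)** For $\alpha\ge2$, we determine the worst-case risk at every confidence level, up to constants depending only on $\alpha$ (Theorems 4.1 and 4.2).
**(iii)** For a dictionary of $M$ densities and every $\alpha>1$, we show that the optimal rate is $M^{1-1/\alpha}\log(1/\delta)/n$, whereas the dependence on $M$ in KL is logarithmic (Theorems 4.2 and 4.7).
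**(iv)** We derive the rates for sparse mixtures, up to an arbitrarily small loss in the exponent, and the exact χ² rate over Sobolev balls (Corollaries 4.9 and 4.10).

Section 5 compares these results with earlier work.

## 2 Preliminaries

### 2.1 Linear Families and Dictionaries

Densities and integrals refer to a fixed σ-finite measure $\mu$. Given a subspace $V\subset L^1(\mu)$ of dimension $D<\infty$, the *linear family* $\mathcal P_V$ is the set of probability densities in $V$. A *dictionary* is a list $g_1,\dots,g_M$ of known probability densities. Its mixtures lie in a linear family of dimension at most $M$. Other linear families, such as the nonnegative polynomials of a given degree, can have infinitely many extreme points.

We observe $X_1,\dots,X_n$ drawn i.i.d. from an unknown density $p$. An estimator returns a probability density $\hat p$, which need not belong to the model.

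### 2.2 Rényi Divergences

For $\alpha>1$, let
$$R_\alpha(p\|g)=\frac1{\alpha-1}\log\int p^\alpha g^{1-\alpha}.$$
This is nondecreasing in $\alpha$ and dominates $\mathrm{KL}(p\|g)$, and $e^{R_2}-1=\chi^2$ (van Erven and Harremoës, 2014).

We work with unnormalised estimates $w\ge0$. Put
$$f_\alpha(a,b)=\frac{a^\alpha b^{1-\alpha}-\alpha a+(\alpha-1)b}{\alpha-1},\qquad F_\alpha(p,w)=\int f_\alpha(p,w),\qquad \chi_q(p,w)=\int\frac{|p-w|^q}{w^{q-1}},$$
with $f_\alpha(0,b)=b$ and $f_\alpha(a,0)=\infty$ for $a>0$. The function $f_\alpha$ is homogeneous of degree one, nonnegative and convex in $b$. It vanishes only at $a=b$, and there to exactly second order. Hence
$$f_\alpha(a,b)\asymp(\sqrt a-\sqrt b)^2\quad(a\le4b),\qquad f_\alpha(a,b)\asymp a^\alpha b^{1-\alpha}\quad(a\ge2b),\tag{1}$$
with constants depending only on $\alpha$. In particular,
$$F_\alpha\le C_\alpha\big(\chi_2+\chi_{\max\{\alpha,2\}}\big).\tag{2}$$

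**Lemma 2.1 (Normalisation).** *Let $F=F_\alpha(p,w)<\infty$ and $g=w/\int w$. Then*
$$\int p^\alpha g^{1-\alpha}\le\Big(1+\frac{\alpha-1}{\alpha}F\Big)^\alpha,\qquad R_\alpha(p\|g)\le F.$$
*Conversely, $R_\alpha(p\|g)\ge c_\alpha\min\{1,F_\alpha(p,g)\}$ for every probability density $g$.*

*Proof.* Let $Z=\int w$ and $I=\int p^\alpha w^{1-\alpha}$, so that $(\alpha-1)F=I-\alpha+(\alpha-1)Z$. The first integral in the lemma equals $IZ^{\alpha-1}$. By the weighted arithmetic–geometric mean inequality, this is at most $\{(I+(\alpha-1)Z)/\alpha\}^\alpha$, which is the first bound. Taking logarithms gives the second. If $Z=1$, then $(\alpha-1)R_\alpha=\log(1+(\alpha-1)F)$, which gives the converse. ∎

**Notation:** Throughout, $0<\delta\le1/16$ and $\ell=\log(1/\delta)$. We write $H^2(p,w)=\int(\sqrt p-\sqrt w)^2$, so that $H^2\le\chi_2$. Constants may change between lines and depend only on their subscripts.

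## 3 Estimation via Leverage Floors

### 3.1 Weights and Leverage

Fix a basis $\phi=(\phi_1,\dots,\phi_D)^\top$ of $V$, and remove the set $\{\phi=0\}$ from the sample space.

**Definition 3.1 (Weight and leverage).** A *weight* is a function $v$ such that $v/|\phi|$ lies between two positive constants. Its Gram matrix and kernel are
$$G_v=\int\frac{\phi\phi^\top}{v},\qquad K_v(x,y)=\frac{\phi(x)^\top G_v^{-1}\phi(y)}{v(x)v(y)}.$$
It has *leverage at most $B$* if $K_v(x,x)\le B$ for all $x$.

The matrix $G_v$ is finite and positive definite. When $v$ is fixed, we write $K=K_v$, $(Kh)(x)=\int K(x,\cdot)hv$, and $\|\cdot\|_q$ for the norm of $L^q(v\,d\mu)$. The operator $K$ is the orthogonal projection of $L^2(v\,d\mu)$ onto $V/v$. Therefore
$$\int K(x,\cdot)^2v=K(x,x),\qquad \int K(x,x)v(x)\,d\mu(x)=D.\tag{3}$$

If the leverage is at most $B$, the Cauchy–Schwarz inequality gives $|K|\le B$ and $\|h\|_\infty\le\sqrt B\|h\|_2$ for $h\in V/v$. It follows that
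$$\|h\|_q\le B^{1/2-1/q}\|h\|_2\quad(q\ge2),\qquad \|h\|_\infty\le B\|h\|_1,\qquad h\in V/v.\tag{4}$$
The second inequality comes from $\|h\|_\infty^2\le B\|h\|_2^2\le B\|h\|_\infty\|h\|_1$.

For a die, $K_v(x,x)=1/v(x)$. Leverage at most $B$ then means that every face has weight at least $1/B$.

### 3.2 The Floor

The next result adapts the fixed-point iteration of Cohen and Peng (2015) for the weights of Lewis (1978). The difference is that the output must dominate a prescribed function $w$, and only the mass added to $w$ is charged.

**Proposition 3.2 (Leverage floor).** *Let $B>0$, and let $w\ge0$ with $w/|\phi|$ bounded. There is a weight $v=\mathrm{Floor}(w,B)$ with leverage at most $B$ such that*
$$v\ge w,\qquad\int(v-w)\le 2D/B.$$

*Proof.* For a weight $u$, define the weight
$$Tu=\max\Big\{w,\ \big(\phi^\top G_u^{-1}\phi/B\big)^{1/2}\Big\}.$$
The map $T$ is monotone, because $u\le u'$ implies $G_u^{-1}\preceq G_{u'}^{-1}$. It satisfies $T(cu)\le\sqrt c\,Tu$ for $c\ge1$. Moreover, $Tu\le u$ holds exactly when $u\ge w$ and $u$ has leverage at most $B$.

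Choose a weight $u_0$ and $c\ge2$ with $Tu_0\le u_0\le c\,Tu_0$. A large multiple of $|\phi|$ satisfies the first inequality, and the second holds for some $c$ because any two weights are comparable. Put $u_{i+1}=Tu_i$. By induction,
$$u_{i+1}\le u_i\le c^{2^{-i}}u_{i+1}.$$
Take $k=\lceil\log_2\log_2c\rceil$ and $v=u_{k+1}$. Then $Tv\le v$ and $u_k\le2v$. On the set $\{v>w\}$,
$$v=\frac{\phi^\top G_{u_k}^{-1}\phi}{Bv}\le\frac2B\cdot\frac{\phi^\top G_{u_k}^{-1}\phi}{u_k}.$$
By (3), the right-hand side has integral $2D/B$. ∎

The loss grows by at most the added mass. Indeed, $(a,b)\mapsto|a|^q/b^{q-1}$ is convex and homogeneous of degree one, hence subadditive, and so
$$\chi_q(p,v)\le\chi_q(p,w)+\int(v-w)\qquad\text{whenever }v\ge w.\tag{5}$$

### 3.3 The Estimator

The only parameter is a pseudo-count $\kappa\ge1$. Let
$$J=\lfloor\log_2(n+1)\rfloor,\qquad B_j=2^j/\kappa,\qquad\lambda_j=D/B_j.$$

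> **Algorithm 1 (Floored least squares).**
>
> 1. Set $v_0=\mathrm{Floor}(0,B_0)$.
> 2. For $j=0,\dots,J-1$, take a fresh batch $I_j$ of $2^j$ observations and set
> $$\hat f_j=\phi^\top G_{v_j}^{-1}\,\frac1{2^j}\sum_{i\in I_j}\frac{\phi(X_i)}{v_j(X_i)},\qquad w_{j+1}=\tfrac14v_j+\tfrac34(\hat f_j)_+,\qquad v_{j+1}=\mathrm{Floor}(w_{j+1},B_{j+1}).$$
> 3. Return $\hat p=v_J/\int v_J$.

The algorithm uses $2^J-1\le n$ observations, and $\lambda_J\le2\kappa D/n$. When $p\in V$, each $\hat f_j$ is conditionally unbiased for $p$. Retaining a quarter of $v_j$ prevents one unlucky batch from destroying the denominator.

### 3.4 Computation

The weight $v_0$ does not depend on the data. At later stages, $|K_{v_j}|\le n$ gives $v_j/4\le w_{j+1}\le nv_j$. We therefore run the iteration of Proposition 3.2 from $u_0=2nv_j$, with $c=8n$.

Given $v_0$, the estimator needs one pass over the data and $O(\log n\log\log n)$ Gram matrices. On a sample space with $S$ points, this takes $O(nD+SD^2\log n\log\log n)$ arithmetic operations. On a continuous space, we assume that the Gram integrals are evaluated exactly.

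## 4 Risk Guarantees

### 4.1 Minimax Optimality for Linear Families

**Theorem 4.1 (Upper bound).** *Let $V$ be any subspace of dimension $D$, let $p\in\mathcal P_V$, and let $\hat p$ be the output of Algorithm 1.*

*(i) With $\kappa=1$, for every $\alpha>1$,*
$$\mathbb E\,R_\alpha(p\|\hat p)\le C_\alpha\frac Dn.$$
*If $n\ge D$, then also $\mathbb E\int p^\alpha\hat p^{1-\alpha}\le1+C_\alpha D/n$. In particular, $\mathbb E\,\chi^2(p\|\hat p)\le CD/n$.*

*(ii) For $\alpha\ge2$ and $\kappa=1+\ell D^{-1/\alpha}$, with probability at least $1-\delta$,*
$$R_\alpha(p\|\hat p)\le C_\alpha\frac{D+D^{1-1/\alpha}\ell}{n}.$$

By (1), part (i) also bounds the mass that is badly underestimated. For $n\ge D$ and $N\ge2$,
$$\mathbb E\int_{\{p\ge N\hat p\}}p\le\frac{C_\alpha D}{nN^{\alpha-1}}\qquad\text{for every }\alpha>1.$$

**Proof idea:** The noise of a least-squares step depends on how far the current weight is from $p$. Because of the leverage bound, it grows only like the square root of that distance. The averaging step shrinks the old error by a fixed factor. The error therefore stays at the scale $\lambda_j$, and nothing accumulates over the stages. The proof is in Sections 4.2 and 4.3.

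The rates cannot be improved, even for mixtures on a finite alphabet.

**Theorem 4.2 (Lower bounds).** *Let $\alpha>1$ and $M\ge2$. In each of the following cases, there is a dictionary of at most $M$ densities for which the statement holds for every, possibly randomised, estimator.*

*(i) For some member $p$ of the dictionary, with probability greater than $\delta$,*
$$R_\alpha(p\|\hat p)\ge c_\alpha\min\{1,\ M^{1-1/\alpha}\ell/n\}.$$

*(ii) Let $1\le s\le\min\{M/2,n\}$. For some mixture $p$ of $s$ members, with probability at least $1/7$,*
$$R_\alpha(p\|\hat p)\ge c_\alpha\min\{1,\ s^{1/\alpha}M^{1-1/\alpha}/n\}.$$

Take $M=D$ and $s=\lfloor D/2\rfloor$. Then both rates in Theorem 4.1 are optimal in the worst case over $V$, whenever they are at most one and $D\ge2$.

*Proof.* Let the alphabet consist of a point $0$ and $s$ groups of $k\ge2$ points. Choose one active point in each group, independently and uniformly. Let $p$ give mass $t\le1/(2s)$ to each active point and mass $1-st$ to $0$.

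*Step 1: the cost of one group.* Suppose that $\hat p$ gives masses $b_1,\dots,b_k$, with sum $S$, to the points of a group. If point $i$ is active, the group contributes
$$L_i=f_\alpha(t,b_i)+S-b_i$$
to $F_\alpha(p,\hat p)$. The $\lceil k/2\rceil$ smallest masses satisfy
$$b_i\le\frac{S}{\lfloor k/2\rfloor+1}\le\min\Big\{\frac S2,\frac{2S}k\Big\}.\tag{6}$$
Consider such an index. If $S\ge tk^{1-1/\alpha}/4$, then $L_i\ge S/2$. Otherwise $b_i\le tk^{-1/\alpha}/2$, and the second part of (1) bounds $f_\alpha(t,b_i)$ from below. In both cases,
$$L_i\ge c_\alpha tk^{1-1/\alpha}.\tag{7}$$

A group receives no observation with probability $(1-t)^n$. On that event, its active point is uniform given the sample and the estimator's randomness. Thus the active point of each group satisfies (6) and (7) with probability at least $(1-t)^n/2$.

*Step 2: choice of parameters.* For (i), take $s=1$, $k=M$ and $t=\min\{1/2,\ell/(4n)\}$. The dictionary consists of the $M$ possible densities. Since $(1-t)^n/2\ge e^{-2nt}/2\ge\sqrt\delta/2>\delta$, the claim follows from (7) and Lemma 2.1.

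For (ii), take $k=\lfloor M/s\rfloor$ and $t=1/(2n)$. The dictionary consists of the $sk$ laws with mass $st$ at one nonzero point and the rest at $0$. Each $p$ is an average of $s$ of them. The number $W\le s$ of groups satisfying (7) has $\mathbb EW\ge s/4$, so $\mathbb P(W\ge s/8)\ge1/7$. Lemma 2.1 again gives the claim.

In both cases, a probability bound that holds on average over $p$ holds for some $p$. ∎

**Remark 4.3 (Leaving the convex hull is necessary).** Take $s=1$, $k=M\ge4$ and $t=1/(2n)$. An estimator with values in the convex hull of the dictionary has $S=t$. By (6) and (1), its loss is at least $c_\alpha\min\{1,M^{\alpha-1}/n\}$ with probability at least $1/4$. This covers maximum likelihood, Bayesian predictive densities and progressive mixtures. Such estimators are therefore suboptimal for dictionaries at every $\alpha>1$, by Theorem 4.7, and for mixtures at every $\alpha>2$.

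**Remark 4.4 (Misspecification has a dimensional cost).** Fix $0<\varepsilon\le1/2$. Take $s=1$, $k=MN$ and $t=\varepsilon N^{1/\alpha-1}$, with $N$ so large that $t\le1/(2n)$. Divide the group into $M$ blocks of size $N$. Let $g_i$ spread mass $\varepsilon$ uniformly over block $i$ and put the rest at $0$.

Each $p$ in the construction satisfies $\int p^\alpha g_i^{1-\alpha}\le(1-\varepsilon)^{1-\alpha}+\varepsilon$ for some $i$, so $\min_iR_\alpha(p\|g_i)\le C_\alpha\varepsilon$. Yet (7) forces a loss of $c_\alpha\min\{1,\varepsilon M^{1-1/\alpha}\}$ with probability at least $1/4$. Hence no oracle inequality in $R_\alpha$ can hold over all dictionaries with a leading constant free of $M$ and a remainder tending to zero.

### 4.2 Fluctuations of One Stage

We use two standard inequalities. For i.i.d. real variables and $q\ge2$, the inequality of Rosenthal (1970) gives
$$\mathbb E\Big|\frac1m\sum_{i=1}^m(\xi_i-\mathbb E\xi_i)\Big|^q\le C_q\Big\{\Big(\frac{\mathbb E\xi_1^2}m\Big)^{q/2}+\frac{\mathbb E|\xi_1|^q}{m^{q-1}}\Big\}.\tag{8}$$

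Next, let $\bar Y$ be the average of $m$ i.i.d. centred vectors in a finite-dimensional normed space. Suppose that $\|Y_i\|\le b$, and that $\mathbb E\langle g,Y_i\rangle^2\le\sigma^2$ for every $g$ in the dual unit ball. The moment form of Talagrand's inequality (Giné et al., 2000, Proposition 3.1) gives, for $r\ge1$,
$$(\mathbb E\|\bar Y\|^r)^{1/r}\le C\Big(\mathbb E\|\bar Y\|+\sigma\sqrt{r/m}+br/m\Big).\tag{9}$$

**Lemma 4.5 (One least-squares step).** *Let $q\ge2$, $r\ge1$ and $\kappa\ge1$. Let $v$ have leverage at most $B=m/\kappa$. For any probability density $p$, put*
$$\rho=\frac pv,\qquad\lambda=\frac DB,\qquad a=\frac{\|\rho-1\|_q}{\lambda^{1/q}},\qquad\Gamma=1+\frac r{\kappa D^{1/q}}.$$
*If $X_1,\dots,X_m$ are i.i.d. from $p$ and $\bar Y=m^{-1}\sum_iK(\cdot,X_i)-K\rho$, then*
$$(\mathbb E\|\bar Y\|_q^r)^{1/r}\le C_q\,\lambda^{1/q}\big(\Gamma+\sqrt{\Gamma a}\big).$$

*Proof.* Since $\mathbb EK(\cdot,X_i)=K\rho$, we may apply (9). We bound its three terms, using
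$$\frac rmB^{1-1/q}=\frac{r\lambda^{1/q}}{\kappa D^{1/q}}\le\Gamma\lambda^{1/q},\qquad B^{-1/q}\le\lambda^{1/q}.\tag{10}$$

*Step 1: the mean.* For each $x$, let $Q_x$ be the measure with density $K(x,\cdot)^2v/m$. By (3), its mass is $K(x,x)/m\le1$. Inequality (8), the bound $|K|\le m$ and Jensen's inequality give
$$\mathbb E|\bar Y(x)|^q\le C_q\Big\{\Big(\int\rho\,dQ_x\Big)^{q/2}+\int\rho\,dQ_x\Big\}\le C_q\int\big(1+|\rho-1|^{q/2}\big)\,dQ_x.$$
Put $\nu(y)=K(y,y)/m$. Then $0\le\nu\le1$, so $\int\nu^2v\le\int\nu v=D/m\le\lambda$. Integrate the last display against $v(x)$, and use (3) and the Cauchy–Schwarz inequality:
$$\mathbb E\|\bar Y\|_q^q\le C_q\int\big(1+|\rho-1|^{q/2}\big)\nu v\le C_q\big(\lambda+\sqrt\lambda\,\|\rho-1\|_q^{q/2}\big).$$
Hence $\mathbb E\|\bar Y\|_q\le C_q\lambda^{1/q}(1+\sqrt a)$.

*Step 2: the weak variance.* Let $q'=q/(q-1)$, $\|g\|_{q'}\le1$ and $h=Kg$. By (4),
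$$\|h\|_2^2=\int ghv\le\|h\|_q\le B^{1/2-1/q}\|h\|_2.$$
Thus $\|h\|_2^2\le B^{1-2/q}$, and a second use of (4) gives $\|h\|_{2q'}^2\le B^{1-1/q}$. The functional $g$ maps $K(\cdot,X_i)$ to $h(X_i)$. By Hölder's inequality,
$$\mathbb Eh(X_i)^2=\int h^2\rho v\le B^{1-2/q}+\|\rho-1\|_qB^{1-1/q}=:\sigma^2.$$
By (10), $\sigma^2r/m\le\Gamma\lambda^{2/q}(1+a)$.

*Step 3: a single summand.* By (3) and (4), $\|K(\cdot,y)\|_q\le B^{1-1/q}$. We may therefore take $b=2B^{1-1/q}$, and (10) gives $br/m\le2\Gamma\lambda^{1/q}$.

Substituting the three bounds in (9) and using $\Gamma\ge1$ proves the lemma. ∎

### 4.3 Proof of the Minimax Upper Bound

**Proposition 4.6 (Moments of the error).** *For $p\in\mathcal P_V$, $q\ge2$ and $r\ge1$,*
$$\big(\mathbb E\,\chi_q(p,v_J)^{r/q}\big)^{q/r}\le C_q\,\frac{\kappa D+\kappa^{1-q}r^q}{n}.$$

*Proof.* Let $\Gamma$ be as in Lemma 4.5; it does not depend on the stage. Put
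$$A_j=\chi_q(p,v_j)^{1/q},\qquad a_j=\frac{A_j}{\lambda_j^{1/q}},\qquad\eta_j=\Big(\int\frac{|\hat f_j-p|^q}{v_j^{q-1}}\Big)^{1/q}.$$

*Step 1: initialisation.* Since $B_0\le1$, the second inequality of (4) gives $0\le p\le v_0$. Hence $A_0^q\le\int v_0\le2\lambda_0$, and $a_0\le2$.

*Step 2: a deterministic recursion.* We have $w_{j+1}\ge v_j/4$. Since $p\ge0$, taking the positive part of $\hat f_j$ does not increase its distance to $p$, so
$$|p-w_{j+1}|\le\tfrac14|p-v_j|+|p-\hat f_j|.$$
Minkowski's inequality gives
$$\chi_q(p,w_{j+1})^{1/q}\le4^{1-1/q}\big(A_j/4+\eta_j\big).$$
By (5) and Proposition 3.2, $A_{j+1}$ exceeds the left-hand side by at most $(2\lambda_{j+1})^{1/q}$. Since $\lambda_{j+1}=\lambda_j/2$,
$$a_{j+1}\le2^{-1/q}a_j+4\eta_j/\lambda_j^{1/q}+2.\tag{11}$$

*Step 3: contraction of moments.* Condition on the batches before $I_j$, and let $\rho=p/v_j$. Since $p\in V$, we have $K_{v_j}\rho=\rho$. Therefore $\eta_j$ is the norm in Lemma 4.5, with $m=2^j$ and $a=a_j$.

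Write $\bar a_j=(\mathbb Ea_j^r)^{1/r}$. Take $L^r$ norms in (11), and use $(\mathbb Ea_j^{r/2})^{1/r}\le\bar a_j^{1/2}$ and then Young's inequality:
$$\bar a_{j+1}\le2^{-1/q}\bar a_j+C_q\big(\Gamma+\sqrt{\Gamma\bar a_j}\big)\le\frac{1+2^{-1/q}}2\,\bar a_j+C_q'\Gamma.$$
The coefficient of $\bar a_j$ is less than one, so $\bar a_J\le C_q\Gamma$. The left-hand side of the proposition equals $\lambda_J\bar a_J^{\,q}$, and $\lambda_J\le2\kappa D/n$ gives the claim. ∎

*Proof of Theorem 4.1.* For (i), apply Proposition 4.6 with $\kappa=1$, $q\in\{2,\max\{\alpha,2\}\}$ and $r=\alpha q$. By (2), $F=F_\alpha(p,v_J)$ satisfies $(\mathbb EF^\alpha)^{1/\alpha}\le C_\alpha D/n$. Both claims follow from Lemma 2.1 and $(1+F)^\alpha\le1+C_\alpha(F+F^\alpha)$.

For (ii), take $r=\log(2/\delta)\le2\ell$. A nonnegative variable exceeds $e$ times its $L^r$ norm with probability at most $e^{-r}=\delta/2$. Apply this to $\chi_q(p,v_J)^{1/q}$ for $q=2$ and $q=\alpha$. For both values, $\kappa\ge\ell D^{-1/\alpha}\ge\ell D^{-1/q}$, and hence $\kappa^{1-q}\ell^q\le\kappa D$. With probability at least $1-\delta$, both errors are therefore at most $C_\alpha\kappa D/n$. Now (2) and Lemma 2.1 finish the proof. ∎

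### 4.4 Finite Dictionaries

If $p$ is a member of the dictionary, Theorem 4.1 gives $M/n$. A different argument attains the smaller rate in Theorem 4.2(i).

**Theorem 4.7 (Optimal rate for a dictionary).** *Let $\alpha>1$, and let $g_1,\dots,g_M$ be arbitrary densities. There is an estimator such that, for every $p$ in the dictionary,*
$$\mathbb E\,R_\alpha(p\|\hat p)\le C_\alpha M^{1-1/\alpha}/n.$$
*For each $\delta$, there is also an estimator with $R_\alpha(p\|\hat p)\le C_\alpha M^{1-1/\alpha}\ell/n$ with probability at least $1-\delta$.*

*Proof.* Write $\theta=1/\alpha$. For a probability vector $\pi$, define
$$\bar g=\sum_i\pi_ig_i,\qquad w_\pi=\Big(\sum_i\pi_ig_i^\alpha\Big)^\theta,\qquad\Psi(\pi)=\sum_i\pi_i^\theta\le M^{1-\theta},$$
where the sums run over $\pi_i>0$. Direct substitution gives
$$\sum_i\pi_iF_\alpha(g_i,w_\pi)=\frac\alpha{\alpha-1}\int(w_\pi-\bar g).\tag{12}$$

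*Step 1: the loss is paid for by a fall in $\Psi$.* For $z\ge0$, let
$$\psi(z)=z^\alpha-\alpha z+\alpha-1,\qquad\varphi(z)=\theta z+1-\theta-z^\theta.$$
Both are nonnegative and vanish only at $z=1$, to exactly second order. Thus $\psi\le C_\alpha\varphi$ on $[0,2]$. For $z>2$, we have $\psi(z)^\theta\le z\le C_\alpha\varphi(z)$.

Where $\bar g>0$, put $z_i=g_i/\bar g$, so that $\sum_i\pi_iz_i=1$. Subadditivity of $x\mapsto x^\theta$ gives
$$\frac{w_\pi}{\bar g}=\Big(1+\sum_i\pi_i\psi(z_i)\Big)^\theta\le1+\sum_{z_i\le2}\pi_i\psi(z_i)+\sum_{z_i>2}\pi_i^\theta\psi(z_i)^\theta\le1+C_\alpha\sum_i\pi_i^\theta\varphi(z_i).$$
Where $\bar g=0$, also $w_\pi=0$. Let $\pi_i'=\pi_ig_i(X)/\bar g(X)$ be the posterior after observing $X\sim\bar g$. Integrating against $\bar g$ yields
$$\int(w_\pi-\bar g)\le C_\alpha\sum_i\pi_i^\theta\Big(1-\int g_i^\theta\bar g^{1-\theta}\Big)=C_\alpha\{\Psi(\pi)-\mathbb E\Psi(\pi')\}.\tag{13}$$

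Apply (12) and (13) to the posteriors after $0,1,\dots,n$ observations, and take expectations under the Bayesian joint law. The right-hand sides telescope. For every prior, one of these $n+1$ unnormalised estimators therefore has Bayes $F_\alpha$-risk at most
$$\Delta_n=C_\alpha M^{1-\theta}/(n+1).$$

*Step 2: removing the prior.* Let $\mathcal R\subset\mathbb R^M$ be the set of vectors that dominate the vector of $F_\alpha$-risks of some unnormalised estimator. It is convex, because $F_\alpha(p,\cdot)$ is convex. Step 1 produces an element of $\mathcal R$ for every prior with full support.

Suppose that no $x\in\mathcal R$ has $\max_ix_i<2\Delta_n$. Separating $\mathcal R$ from this open orthant gives a probability vector $\pi$ with $\pi\cdot x\ge2\Delta_n$ on $\mathcal R$. But Step 1, for the prior with entries $\frac23\pi_i+\frac1{3M}$, gives $x\in\mathcal R$ with $\pi\cdot x\le\frac32\Delta_n$. This is a contradiction, so some estimator has $F_\alpha$-risk below $2\Delta_n$ at every $g_i$. Lemma 2.1 proves the first claim.

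*Step 3: confidence.* Let $k$ be the smallest odd integer with $k\ge32\ell$. Run the estimator of Step 2 on $k$ disjoint blocks of size $m=\lfloor n/k\rfloor$, obtaining $w^{(1)},\dots,w^{(k)}$. Call a block good if its loss is at most $16\Delta_m$. Each block is good with probability at least $7/8$. By Hoeffding's inequality, at least $3k/4$ blocks are good with probability at least $1-e^{-k/32}\ge1-\delta$.

Let $w$ be the pointwise median of the $w^{(b)}$. The function $f_\alpha(p(x),\cdot)$ increases away from $p(x)$. At each $x$, at least $k/2$ blocks therefore have pointwise loss at least that of $w$, and at least $k/4$ of these are good. Hence
$$F_\alpha(p,w)\le\frac4k\sum_{b\text{ good}}F_\alpha(p,w^{(b)})\le64\Delta_m.$$
Since $m+1>n/k$, Lemma 2.1 proves the second claim. ∎

### 4.5 From Hellinger Rates to Sparse Mixtures

Because Algorithm 1 controls every order, it can be used to strengthen any estimator with a Hellinger guarantee.

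**Proposition 4.8 (Transfer).** *Let $\mathcal P\subset\mathcal P_V$ and $\lambda\ge D/n$. Suppose that an estimator $\tilde p$ satisfies $\mathbb EH^2(p,\tilde p)\le\zeta$ on $\mathcal P$, where $\zeta>0$. For $\alpha>1$ and $0<\varepsilon<1/\alpha$, there is an estimator with*
$$\sup_{p\in\mathcal P}\mathbb E\,R_\alpha(p\|\hat p)\le C_{\alpha,\varepsilon}\,\lambda\,(\zeta/\lambda)^{1/\alpha-\varepsilon}.$$

*Proof.* By Theorem 4.1, we may assume that $\zeta\le\lambda$. Let $v=v_J$ be computed with $\kappa=1$, and set
$$\rho=p/v,\qquad\gamma=\tfrac12(\zeta/\lambda)^{1/\alpha},\qquad w=(1-\gamma)\tilde p+\gamma v.$$
Convexity of $H^2$ and Proposition 4.6 give $\mathbb EH^2(p,w)\le\zeta+C\gamma\lambda$.

On $U=\{p>4w\}$, we have $p>2\tilde p$, so $\mathbb E\int_Up\le C\zeta$. Also $p/w\le\rho/\gamma$. By (1), for $q\ge\max\{\alpha,2\}$ and $N\ge2$,
$$F_\alpha(p,w)\le C_\alpha H^2(p,w)+C_\alpha\gamma^{1-\alpha}\Big(N^{\alpha-1}\int_Up+N^{\alpha-q}\int_{\{\rho>N\}}\rho^qv\Big).$$
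The last integral is at most $2^q\chi_q(p,v)$, whose mean is at most $C_q\lambda$. With $N=2(\lambda/\zeta)^{1/(q-1)}$, we obtain
$$\mathbb EF_\alpha(p,w)\le C_{\alpha,q}\big(\gamma\lambda+(N/\gamma)^{\alpha-1}\zeta\big)\le C_{\alpha,q}\,\lambda\,(\zeta/\lambda)^{1/\alpha-(\alpha-1)/(q-1)}.$$
Choose $q$ with $(\alpha-1)/(q-1)\le\varepsilon$, and normalise $w$. ∎

**Corollary 4.9 (Sparse mixtures).** *For $\alpha>1$ and $\varepsilon>0$, mixtures of $s$ members of any dictionary of size $M$ can be estimated with*
$$\mathbb E\,R_\alpha(p\|\hat p)\le C_{\alpha,\varepsilon}\,\frac{s^{1/\alpha}M^{1-1/\alpha}}n\Big(\frac Ms\Big)^{\varepsilon}.$$

This matches Theorem 4.2(ii) up to the factor $(M/s)^\varepsilon$.

*Proof.* From $N$ candidate densities $f_i$ and $m$ observations, selection by robust tests achieves expected squared Hellinger error at most $C\{\min_iH^2(p,f_i)+\log(eN)/m\}$ (Birgé, 2006). Run Algorithm 1 on half of the sample for each of the $\binom Ms$ possible supports, and select among the outputs on the other half. Since $H^2\le R_2$, this gives $\zeta=Cs\log(eM/s)/n$. Apply Proposition 4.8 with $\lambda=M/n$ and a smaller $\varepsilon$, and absorb the logarithm. ∎

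### 4.6 Smooth Densities That May Vanish

Let $\mathcal S_\beta(L)$ be the set of probability densities on the torus $[0,1)^d$ whose Fourier coefficients satisfy $\sum_k(1+|k|^2)^\beta|p_k|^2\le L^2$.

**Corollary 4.10 (Sobolev balls).** *For every $\beta>0$ and $d\ge1$, and every sufficiently large $L$,*
$$\inf_{\hat p}\sup_{p\in\mathcal S_\beta(L)}\mathbb E\,\chi^2(p\|\hat p)\asymp n^{-\beta/(\beta+d)}\qquad(n\to\infty),$$
*with constants depending on $\beta$, $d$ and $L$. The upper bound holds for every $L$.*

*Proof.* Let $V$ consist of the trigonometric polynomials of degree at most $N=\lceil n^{1/(\beta+d)}\rceil$ in each coordinate, so that $D=(2N+1)^d$. Each $p$ in the class lies within $LN^{-\beta}\le LD/n$ of some $f\in V$ in $L^2(dx)$.

Run Algorithm 1 with $\kappa=1$, but add the constant function $\lambda_j$ to the first argument of the floor that defines $v_j$. The proof of Proposition 4.6 for $q=2$ changes in three places.

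- Each stage adds mass at most $3\lambda_j$ in place of $2\lambda_j$.
- Since $v_0\ge\lambda_0\ge1$, we have $A_0^2\le\int p^2/v_0+\int v_0\le(L^2+3)\lambda_0$.
- The error $\eta_j$ acquires a bias. For $j<J$, we have $v_j\ge\lambda_j\ge D/n$. As $K_{v_j}$ is an orthogonal projection, the squared bias is at most $\int(p-f)^2/v_j\le L^2\lambda_j$.

These changes affect only the initial value and the additive constant in (11). Hence $(\mathbb E\chi_2(p,v_J)^2)^{1/2}\le C_LD/n$. Since $F_2=\chi_2$, Lemma 2.1 gives the upper bound.

For the lower bound, use the construction of Theorem 4.2 with $k=2$ and $t=1/(2n)$. Replace the point $0$ by a fixed smooth density supported in one half of the torus. In the other half, replace the remaining points by rescaled copies of a smooth bump density on $2s\asymp\omega^{-d}$ disjoint cubes of side $\omega=n^{-1/(\beta+d)}$.

The active bumps have height of order $\omega^\beta$. Their sum has Sobolev norm $O(\omega^{\beta-r})$ at every integer order $r\ge0$, and hence $O(1)$ at order $\beta$ by interpolation. All the densities therefore lie in $\mathcal S_\beta(L)$ for large $L$. The χ² divergence can only decrease when each cube, and the complement of their union, is collapsed to a point. Thus (7) gives expected loss at least $cs/n\asymp n^{-\beta/(\beta+d)}$. ∎

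## 5 Related Work

**Finite alphabets:** Kamath et al. (2015) determined the minimax χ² risk in expectation. Mourtada (2025) found the optimal high-probability KL rate, and Louati (2025) treated the corresponding χ² problem. For a die and $\alpha=2$, we therefore claim nothing new. Confidence-dependent pseudo-counts, and lower bounds based on unobserved symbols, come from this literature.

**Aggregation of densities:** Progressive mixtures attain expected KL risk $O(\log M/n)$ over a dictionary (Yang, 2000; Catoni, 2004). Rigollet and Tsybakov (2007) studied linear and convex aggregation in $L^2$. Dalalyan and Sebbar (2018) analysed maximum likelihood in KL under boundedness conditions on the components.

The closest work is that of Compton et al. (2026). They obtain optimal high-probability KL rates for dictionaries and mixtures without bounded ratios, using local Hellinger entropy and ratio covers of exponential size for the mixture case. A KL bound does not imply a bound of any order $\alpha>1$, and Theorem 4.2 shows that the optimal rates differ. Theorem 4.1 treats these stronger losses, applies to all linear families, and enumerates no cover. It also gives KL error $O(D/n)$ whenever $\log(1/\delta)\le\sqrt D$. At higher confidence, their KL guarantee is sharper than the one implied by ours.

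**Leverage and multistage estimation:** Our floor builds on Lewis (1978) and Cohen and Peng (2015). Related fixed-point weights for non-homogeneous losses are used for sparsification by Jambulapati et al. (2024). The update in Algorithm 1 is a damped Fisher-scoring step, and the retained fraction of the old weight acts like a defensive mixture (Hesterberg, 1995). Flammia and O'Donnell (2024) use multistage refinement for χ² estimation of quantum states, up to logarithmic factors. That vanishing densities slow down Hellinger estimation over smoothness classes goes back to Birgé (1986).

**Bayesian tools:** The power mean $w_\pi$ is the classical Bayes rule for this family of losses (Sibson, 1969; Corcuera and Giummolè, 1999). Combining a Tsallis potential of the posterior with a minimax theorem is a technique from the analysis of bandits (Lattimore and Szepesvári, 2019). Inequality (13) connects the two. The last step of Theorem 4.7 is a pointwise form of the usual median-of-blocks argument.

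## 6 Discussion

In expected Rényi divergence of any finite order, no $D$-dimensional linear family is harder than a die with $D$ faces, up to constants. For $\alpha\ge2$, the same holds at every confidence level. Cardinality helps much less than it does in KL. Knowing that the density is one of $M$ candidates, rather than any mixture of them, reduces the worst-case expected χ² risk only from $M/n$ to $\sqrt M/n$.

**Limitations and open questions:** For linear families and $1<\alpha<2$, our high-probability bounds match when $\log(1/\delta)\le\sqrt D$, by monotonicity in $\alpha$. We do not know whether Theorem 4.2 is sharp beyond that range. We also do not know whether the factor $(M/s)^\varepsilon$ in Corollary 4.9 can be removed. The dictionary estimator comes from a separation argument and is not explicit. Finally, we have not optimised the constants in $\alpha$ or analysed numerical error in the Gram integrals.
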